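# Implicit Regularization of SGD without Replacement beyond Short Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the minimizers of a training loss form a manifold, stochastic gradient descent (SGD) keeps moving along it, and this slow motion decides which model is learned. The motion is understood for independent sampling. For sampling without replacement, the standard prediction comes from a one-epoch expansion which requires the learning rate $\eta$ times the epoch length $n$ to be small. We remove this requirement. We prove that over order $\eta^{-2}$ steps, random reshuffling follows an explicit ordinary differential equation whose drift depends on $\eta n$ through a function of the Hessian. The error bound is uniform in $n$ if the gradient noise is normal to the manifold, and covers $n$ up to $\eta^{-2}$, apart from logarithms, in general. For overparametrized models whose noise covariance commutes with the Hessian, the regularizer predicted for short epochs turns out to be correct at every epoch length. Without commutation there may be no regularizer at all.

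## 1 Introduction

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, $n\ge2$, be the losses of $n$ examples or fixed mini-batches. Write
$$\mathcal R=\frac1n\sum_i f_i,\qquad \xi_i=\nabla f_i-\nabla\mathcal R,\qquad \Sigma=\frac1n\sum_i\xi_i\xi_i^\top$$
for the risk, the gradient noise and its covariance. SGD with learning rate $\eta$ is the recursion
$$x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t),\qquad t\in\mathbb N_0. \tag{1}$$
Under *random reshuffling*, each epoch of $n$ steps runs through the indices in a fresh uniformly random order. Suppose that $\mathcal R$ has a manifold $\Gamma$ of minimizers. The iterates approach $\Gamma$ on the time scale $\eta^{-1}$ and travel along it on the time scale $\eta^{-2}$. The literature offers two descriptions of the second phase.

The first is due to Smith et al. (2021). Up to an error $O(\eta^3n^3)$, the mean iterate after one epoch of random reshuffling agrees with gradient flow on $\mathcal R+\frac\eta4(|\nabla\mathcal R|^2+\operatorname{tr}\Sigma)$. This suggests $x_t\approx Y_{\eta^2t}$, where
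$$\dot Y=-\tfrac14\nabla_\Gamma\operatorname{tr}\Sigma(Y) \tag{2}$$
and $\nabla_\Gamma$ is the gradient along $\Gamma$. The derivation needs $\eta n$ to be small, which Smith et al. identify as its main limitation. The condition means that an entire pass over the data makes little progress on the risk.

The second description is due to Li, Wang and Arora (2022). Let $\Phi(x)\in\Gamma$ be the limit of gradient flow started at $x$, and let $P$ be the orthogonal projection onto the tangent space of $\Gamma$. If the $i_t$ are independent, the slow motion converges as $\eta\to0$ to the diffusion
$$dY_\theta=\tfrac12\partial^2\Phi[\Sigma](Y_\theta)\,d\theta+P\Sigma^{1/2}(Y_\theta)\,dW_\theta. \tag{3}$$
The proof uses that the accumulated noise is a martingale. Without replacement, the accumulated noise at a fixed point instead returns to zero after every epoch.

Equations (2) and (3) can point in opposite directions, and neither derivation applies to random reshuffling with $\eta n\gtrsim1$. We determine the slow motion in that case.

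### 1.1 Summary of Contributions

- We prove that random reshuffling follows the flow of an explicit vector field $b_{\eta,n}$, with a non-asymptotic bound along the whole trajectory (Theorem 3).
- For normal noise and $\eta n\to\infty$, we prove that every shuffling scheme follows the drift of (3). This includes reusing a single permutation forever (Theorem 4).
- For overparametrized models, we show that $b_{\eta,n}$ is the right-hand side of (2) plus a combination of Lie brackets, which vanishes when $\Sigma$ commutes with the Hessian (Theorem 5). Consequently, the known sharpness regularization by label noise survives the reuse of labels at every epoch length (Corollary 6).
- We give an example in which random reshuffling selects the minimizer of sharpness about $2.557/(\eta n)$, and one in which it circles around $\Gamma$, so that no regularizer exists.

### 1.2 Related Work

The drift along a manifold of minimizers was studied for label noise by Blanc et al. (2020) and Damian et al. (2021). Li, Wang and Arora (2022) obtained (3) from the theory of Katzenberger (1991), and we use their device of following $\Phi(x_t)$. Liu et al. (2023) applied (3) to the cross-entropy loss. There are versions for Adam (see Zhang et al., 2026) and for Local SGD (Gu et al., 2023). In the latter, the drift involves a function of the Hessian times the length of a communication round.

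The closest work on sampling without replacement is by Beneventano (2023). He computes the expected displacement over an epoch without assuming that $\eta n$ times the Hessian is small, and finds a bias weighted by a function of the Hessian. The second term of (5) below is of this kind. His result is local and concerns the mean, whereas the slow motion requires control of the random trajectory over order $1/(\eta^2n)$ epochs. Nguyen et al. (2026) give further one-epoch expansions with remainder $O(\eta^3n^3)$. Work on convergence rates and stationary bias (Gürbüzbalaban et al., 2021; Mishchenko et al., 2020; Emmanouilidis et al., 2026; Li, 2026) does not address the choice among minimizers.

Perko (2025) analyzes a continuous-time model of shuffled SGD for strongly convex objectives by combining the Young–Loève inequality with the cancellation of the noise over an epoch. Section 5 uses a discrete form of this technique. The bracket term in Theorem 5 is akin to the area correction of Friz et al. (2015).

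## 2 Slow dynamics on a manifold of minimizers

We make two assumptions throughout.

**(A1)** The risk $\mathcal R$ is smooth, and $\Gamma$ is a smooth embedded submanifold of $\mathbb R^d$. For $y\in\Gamma$ we have $\nabla\mathcal R(y)=0$, and $H(y)=\nabla^2\mathcal R(y)$ is positive semi-definite with kernel $T_y\Gamma$.

**(A2)** The $f_i$ are smooth. On each compact set, each of their derivatives is bounded by a constant independent of $i$ and $n$.

Let $\phi_u$ be the gradient flow of $\mathcal R$. Let $U$ be the set of points $x$ for which $\Phi(x)=\lim_{u\to\infty}\phi_u(x)$ exists and lies in $\Gamma$. Under (A1), the set $U$ is open and $\Phi:U\to\Gamma$ is smooth (Falconer, 1983; see also Li, Wang and Arora, 2022). Moreover,
$$\partial\Phi\,\nabla\mathcal R=0\ \text{ on }U,\qquad \partial\Phi=P\ \text{ on }\Gamma. \tag{4}$$
The first identity holds because $\Phi$ is constant along the flow. Differentiating it gives $\partial\Phi\,H=0$ on $\Gamma$, and together with $\Phi|_\Gamma=\mathrm{id}$ this gives the second. We put $P^\perp=I-P$ and call the noise *normal* if $P\xi_i=0$ on $\Gamma$ for all $i$.

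A *shuffling scheme* is a sequence $(\pi^j)_{j\ge0}$ of permutations of $\{1,\dots,n\}$, each uniformly distributed, with an arbitrary joint law. It sets $i_{jn+k}=\pi^j(k+1)$ for $0\le k<n$. Random reshuffling takes the $\pi^j$ independent, single shuffle takes them equal, and flip-flop reverses the order in every second epoch.

**Definition 1.** Let $g_i=\partial\Phi\,\xi_i$. For a $d\times d$ matrix $A$ and a number $\lambda$, put
$$\mathcal G[A]=\frac1n\sum_i\partial g_i\,A\,\xi_i,\qquad \kappa(\lambda)=\frac1{n(n-1)}\sum_{k=1}^{n-1}(n-k)(1-\eta\lambda)^{k-1}.$$
The *reshuffling drift* on $\Gamma$ is
$$b_{\eta,n}=\tfrac12\partial^2\Phi[\Sigma]-\mathcal G[\kappa(H)], \tag{5}$$
where $\partial^2\Phi[\Sigma]=\frac1n\sum_i\partial^2\Phi[\xi_i,\xi_i]$.

We have $\kappa(0)=\frac12$. On $(0,1/\eta]$ we have $\frac12-\eta n\lambda\le\kappa(\lambda)\le(\eta n\lambda)^{-1}$, and $\kappa$ is strictly decreasing there if $n\ge3$. If $\eta\to0$ and $\eta n\to c\in(0,\infty)$, then locally uniformly
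$$\kappa(\lambda)\to\bar\kappa(c\lambda),\qquad \bar\kappa(z)=\int_0^1(1-u)e^{-zu}\,du=\frac{z-1+e^{-z}}{z^2}.$$

**Lemma 2.** *The field $b_{\eta,n}$ is tangent to $\Gamma$ and satisfies*
$$b_{\eta,n}=-\tfrac14\nabla_\Gamma\operatorname{tr}\Sigma+\mathcal G\big[\tfrac12I-\kappa(H)\big]. \tag{6}$$
*If the noise is normal, then $\partial^2\Phi[\Sigma]$ is also tangent to $\Gamma$.*

*Proof.* On $\Gamma$ we have $\partial g_i\,w=\partial^2\Phi[\xi_i,w]+P\,\partial\xi_i\,w$. Since $\partial\xi_i$ is symmetric, $\mathcal G[I]=\partial^2\Phi[\Sigma]+\frac12\nabla_\Gamma\operatorname{tr}\Sigma$. This proves (6).

Since $\Phi$ takes values in $\Gamma$, we have $\partial\Phi=(P\circ\Phi)\,\partial\Phi$. Differentiating at $y\in\Gamma$ in a normal direction $w$ gives $\partial^2\Phi[\cdot,w]=P\,\partial^2\Phi[\cdot,w]$. Both tangency claims follow, because $\frac12I-\kappa(H)$ maps into the normal space. ∎

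## 3 Main result

Fix $x_0\in U$, a horizon $T>0$ and a compact set $K_0\subset\Gamma$. For $\eta\in(0,1/3)$ put $L=\log(1/\eta)$. We measure the distance between SGD and a curve $Y$, after a short initial phase, by
$$\operatorname{Err}(Y)=\mathbb E\Big[1\wedge\max_{L^2/\eta\le t\le T/\eta^2}|x_t-Y_{\eta^2t}|\Big].$$
The constant $C$ below depends on $\mathcal R,\Gamma,x_0,T,K_0$ and the bounds in (A2). It does not depend on $\eta$, $n$ or the shuffling scheme.

**Theorem 3.** *Suppose that the solution of $\dot Y=b_{\eta,n}(Y)$, $Y_0=\Phi(x_0)$, stays in $K_0$ on $[0,T]$. Then random reshuffling satisfies*
$$\operatorname{Err}(Y)\le CL^5(\eta+\eta^2n)^{1/4}.$$
*If the noise is normal, then $\operatorname{Err}(Y)\le CL^5\eta^{1/4}$ for every $n\ge2$.*

We do not claim that the exponents are optimal. However, $\eta^2n$ must be small in the first statement. Here and in the examples below, let $n$ be even and let $\omega_i=\pm1$ sum to zero. For $f_i(u,v)=u^2/2+\omega_iv$ and $t\le n$, the displacement $v_t-v_0$ is a centered, rescaled hypergeometric variable with variance $\eta^2t(n-t)/(n-1)$. Hence no deterministic curve approximates SGD when $\eta^2n$ is bounded below.

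With long epochs and normal noise, independence between epochs is unnecessary.

**Theorem 4.** *Suppose that the noise is normal and that the solution of $\dot Y=\frac12\partial^2\Phi[\Sigma](Y)$, $Y_0=\Phi(x_0)$, stays in $K_0$ on $[0,T]$. Then every shuffling scheme satisfies*
$$\operatorname{Err}(Y)\le C\big(L^5\eta^{1/4}+(\eta n)^{-1/2}\big).$$

We next evaluate the drift for *overparametrized models*. By this we mean that $f_i=\ell_i\circ F$ for a smooth map $F:\mathbb R^d\to\mathbb R^p$, where $\bar\ell=\frac1n\sum_i\ell_i$ has a minimizer $z^*$ with positive definite Hessian, and
$$\Gamma=\{x:F(x)=z^*,\ \partial F(x)\text{ is surjective}\}.$$
For instance, $F$ may list the outputs of a network on the distinct training inputs, or it may be the end-to-end matrix of a linear network.

After an affine change of the output coordinates, $z^*=0$ and $\nabla^2\bar\ell(0)=I$. With $J=\partial F$ and $S=\frac1n\sum_i\nabla\ell_i(0)\nabla\ell_i(0)^\top$, we then have $H=J^\top J$ and $\Sigma=J^\top SJ$ on $\Gamma$. Thus (A1) holds and the noise is normal, so Theorem 3 applies for every $n$.

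**Theorem 5.** *Consider an overparametrized model and a point $y\in\Gamma$. Rotate the output coordinates so that $JJ^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ at $y$. Put*
$$\chi(\lambda)=\lambda\big(\tfrac12-\kappa(\lambda)\big),\qquad V_{jk}=P\big(\nabla^2F_j\nabla F_k-\nabla^2F_k\nabla F_j\big).$$
*Then, at $y$,*
$$b_{\eta,n}=-\tfrac14\nabla_\Gamma\operatorname{tr}\Sigma+\sum_{j<k}S_{jk}\,\frac{\chi(\lambda_k)-\chi(\lambda_j)}{\lambda_j+\lambda_k}\,V_{jk}. \tag{7}$$
*In particular, $b_{\eta,n}=-\frac14\nabla_\Gamma\operatorname{tr}\Sigma$ for all $\eta$ and $n$ if $H\Sigma=\Sigma H$, or if all $V_{jk}$ vanish.*

The brackets $V_{jk}$ vanish for the commuting parametrizations of Li, Wang, Lee and Arora (2022), which include diagonal linear networks. The condition $H\Sigma=\Sigma H$ holds in two standard settings, whatever the architecture.

**Corollary 6.** *Let $F$ list the outputs of a smooth model on the distinct inputs of a fixed data set. Assume one of the following.*

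*(a) The loss is half the squared error, and the labels of each input have the same empirical variance $\sigma^2$.*

*(b) The loss is the cross-entropy, the outputs are the logits relative to the last class, and every class occurs with every input. In this case put $\sigma=1$.*

*Then the equations in Theorems 3 and 4 both read $\dot Y=-\frac{\sigma^2}4\nabla_\Gamma\operatorname{tr}H(Y)$.*

In other situations the epoch length changes the outcome.

**Example 1 (the epoch length selects the sharpness).** Let
$$f_i(u,v)=\tfrac12e^vu^2+\omega_ie^{-v/2}u.$$
Here $\Gamma=\{u=0\}$, the sharpness is $e^v$, and $\operatorname{tr}\Sigma=e^{-v}$ on $\Gamma$. Gradient flow conserves $v-u^2/4$, so $\Phi=(0,v-u^2/4)$ and $g_i=(0,-\omega_ie^{-v/2}u)$. By (5),
$$\dot v=e^{-v}\big(\kappa(e^v)-\tfrac14\big).$$
Equation (2) predicts that $v$ always increases, and (3) predicts that it always decreases. In the limit $\eta\to0$, $\eta n\to c\in(0,\infty)$, every solution instead converges to the point with sharpness $z_*/c$, where $z_*\approx2.557$ solves $\bar\kappa(z_*)=\frac14$.

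**Example 2 (no regularizer).** For $u,v\in\mathbb C\cong\mathbb R^2$, let
$$F(u,v)=\big(\operatorname{Re}(uv),\ 2\operatorname{Im}(uv),\ \tfrac12(|v|^2-1)\big),\qquad f_i=\tfrac12\big|F+\omega_i(1,1,0)\big|^2.$$
Then $\Gamma$ is the circle $\{u=0,\ |v|=1\}$, with unit tangent $\tau=(0,\mathrm iv)$. On $\Gamma$ the gradients of the three outputs are $(\bar v,0)$, $(2\mathrm i\bar v,0)$ and $(0,v)$. Hence $(\lambda_j)=(1,4,1)$, $\operatorname{tr}\Sigma=5$ and $V_{12}=-4\tau$. Since $S_{12}=1$ and $S_{13}=S_{23}=0$, formula (7) gives
$$b_{\eta,n}=-\tfrac45\big(\chi(4)-\chi(1)\big)\,\tau.$$
The speed is bounded away from zero when $\eta\to0$ and $\eta n$ is bounded below. The slow motion is then periodic, so it is not a gradient flow for any function and any Riemannian metric. Equation (2) predicts no motion.

**Comparison with existing results.** For $\eta n\to0$, the second term of (6) is $O(\eta n)$. Theorem 3 then turns the one-epoch calculation of Smith et al. (2021) into a statement about trajectories. Theorem 5 shows that their regularizer remains correct far outside that regime under commutation, and Example 2 shows that this hypothesis cannot be dropped.

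For $\eta n\to\infty$ and normal noise, Theorem 4 gives the limit of Li, Wang and Arora (2022) without independent sampling. If the noise has a tangential part, shuffling changes the limit even for long epochs. For $\eta^{-1}\ll n\ll\eta^{-2}L^{-20}$, the diffusion term of (3) disappears and the drift changes by $-\frac12\mathcal G[P]$.

The flow in Corollary 6 was known for label noise drawn afresh at every step (Li, Wang and Arora, 2022) and for cross-entropy with independent sampling (Liu et al., 2023). Here the labels are fixed and are reused in every epoch.

We do not treat tangential noise with $\eta^2n\gtrsim1$. Schemes other than random reshuffling are covered only under the hypotheses of Theorem 4.

## 4 Properties of shuffled sums

We write $\lesssim$ for inequality up to a constant with the same dependencies as $C$. Since $\operatorname{Err}\le1$, we may assume that $\eta$ is small.

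Choose $r_0>0$ and a compact set $K\subset\Gamma$ containing all points of $\Gamma$ within distance $r_0$ of $K_0$. Choose $r_1>0$ such that the closed $2r_1$-neighborhood $\mathcal T$ of $K$ lies in $U$. Let $\lambda_0>0$ be a lower bound for the nonzero eigenvalues of $H$ on $\Phi(\mathcal T)$.

Let $\mathcal C\subset U$ be the union of $\mathcal T$, $\Phi(\mathcal T)$ and the closure of the forward orbit of $x_0$. We multiply $\Phi$ by a smooth cutoff supported in $U$ and equal to one near $\mathcal C$. Then $\Phi$ and $g_i$ are smooth on $\mathbb R^d$, and $\sum_ig_i=0$ everywhere. Let $\mathcal B$ be a closed ball containing the $1$-neighborhood of $\mathcal C$.

**Lemma 7.** *For every shuffling scheme there is an event $\mathcal E$ of probability at least $1-\eta$ on which*
$$\sup_{x\in\mathcal B}\Big|\sum_{r=s}^{t-1}a_{i_r}(x)\Big|\lesssim\sqrt{L(t-s)},\qquad 0\le s<t\le T/\eta^2, \tag{8}$$
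*for each of the families $a_i=\xi_i,\ \partial\xi_i,\ g_i,\ \partial g_i,\ \partial^2g_i$ and $\xi_i\xi_i^\top-\Sigma$.*

*Proof.* Each family sums to zero over $i$, so complete epochs contribute nothing. What remains are at most two uniform samples without replacement.

If $Z$ is the sum of $k$ draws without replacement from a centered population in $[-1,1]$, then $\mathbb P(|Z|>z)\le2e^{-z^2/(2k)}$ (Hoeffding, 1963, Section 6). Apply this to each coordinate. Take a union bound over the $O(\eta^{-4})$ pairs $(s,t)$ and an $\eta$-net of $\mathcal B$ with $O(\eta^{-d})$ points. Passing from the net to $\mathcal B$ costs $O(\eta(t-s))=O(\sqrt{t-s})$. ∎

**Lemma 8.** *Let $a,a':\{1,\dots,n\}\to[-1,1]$ have mean zero, and let $c_t$ and $c_{rt}$ be finitely supported deterministic weights. Under random reshuffling,*
$$\mathbb E\Big(\sum_tc_ta(i_t)\Big)^2\le2\sum_tc_t^2,\qquad \operatorname{Var}\Big(\sum_{r\ne t}c_{rt}\,a(i_t)a'(i_r)\Big)\lesssim\sum_{r\ne t}c_{rt}^2.$$
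*For $r\neq t$, the mean of $a(i_t)a'(i_r)$ is $-\frac1{n(n-1)}\sum_ia(i)a'(i)$ if $r$ and $t$ lie in the same epoch, and zero otherwise.*

*Proof.* The last claim follows from $\sum_{i\ne j}a(i)a'(j)=-\sum_ia(i)a'(i)$ and the independence of the epochs. Expanding the square then gives the first claim, with constant $n/(n-1)\le2$.

For the variance we use that the random transposition walk has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). Tensorized over the epochs, this says that
$$\operatorname{Var}Z\le\frac1{4n}\sum_{u,v\text{ in the same epoch}}\mathbb E(Z^{uv}-Z)^2,$$
where $Z^{uv}$ is $Z$ with $i_u$ and $i_v$ exchanged. For our quadratic sum, $Z^{uv}-Z$ equals
$$\big(a(i_v)-a(i_u)\big)\sum_{r\ne u,v}(c_{ru}-c_{rv})a'(i_r)+\big(a'(i_v)-a'(i_u)\big)\sum_{t\ne u,v}(c_{ut}-c_{vt})a(i_t)$$
plus a term bounded by $2(|c_{uv}|+|c_{vu}|)$. By the first claim, its second moment is $\lesssim\gamma_u+\gamma_v$, where $\gamma_u=\sum_{r\ne u}(c_{ru}^2+c_{ur}^2)$. Summing over $u$ and $v$ proves the bound. ∎

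To make these estimates uniform in the base point, we use the Sobolev embedding on balls of radius $r_1$. For a smooth random field $Z$ on $\Gamma$, it gives
$$\mathbb E\sup_K|Z|^2\lesssim\max_{|\alpha|\le d}\ \sup_{x\in\mathcal T}\mathbb E\big|\partial^\alpha(Z\circ\Phi)(x)\big|^2. \tag{9}$$

## 5 SGD driven by shuffled noise

The estimates in this section are deterministic and use the order of the data only through (8). We work on $\mathcal E$. For a sequence $z$ on an integer interval, put
$$[z]=\max_{u<t}\frac{|z_t-z_u|}{\sqrt{t-u}}.$$

### 5.1 Preliminaries

The following is a discrete version of the inequality of Young (1936), in the nonlinear form of Catellier and Gubinelli (2016). The two Hölder exponents sum to exactly one, which costs a logarithm (compare Broux and Zambotti, 2022).

**Lemma 9.** *Let $a_s,\dots,a_{t-1}$ be $C^1$ maps on a convex set containing $z_s,\dots,z_{t-1}$. Suppose that $\sup|\sum_{r=u}^{v-1}\partial a_r|\le A\sqrt{v-u}$ for all $s\le u<v\le t$. Then*
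$$\Big|\sum_{r=s}^{t-1}\big(a_r(z_r)-a_r(z_s)\big)\Big|\le A\,[z]\,(t-s)\lceil\log_2(t-s)\rceil.$$

*Proof.* Call the sum $R_{s,t}$. Then $R_{s,s+1}=0$, and for $s<u<t$,
$$|R_{s,t}-R_{s,u}-R_{u,t}|=\Big|\sum_{r=u}^{t-1}\big(a_r(z_u)-a_r(z_s)\big)\Big|\le A[z]\sqrt{(t-u)(u-s)}\le A[z](t-s).$$
Split at $u=\lfloor(s+t)/2\rfloor$ and use induction on $\lceil\log_2(t-s)\rceil$. ∎

In particular, if $x_u,\dots,x_{t-1}\in\mathcal B$ and $a\in\{\xi,g\}$, then
$$\Big|\sum_{r=u}^{t-1}\big(a_{i_r}(x_r)-a_{i_r}(x_u)\big)\Big|\lesssim L^{3/2}[x]\,(t-u), \tag{10}$$
where $[x]$ is taken over these iterates.

Write $M=I-\eta H$. For small $\eta$, its eigenvalues lie in $[0,1]$ on $\Phi(\mathcal T)$.

**Lemma 10.** *For $|\alpha|\le d$ and $k\ge0$, we have $|\partial^\alpha((M^kP^\perp)\circ\Phi)|\lesssim e^{-\lambda_0\eta k/4}$ on $\mathcal T$. Consequently, $b_{\eta,n}$ is bounded and Lipschitz on $K$, uniformly in $\eta$ and $n$.*

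*Proof.* Take a fixed circle in $\{\operatorname{Re}z\ge\lambda_0/2\}$ that encloses the nonzero eigenvalues of $H$ on $\Phi(\mathcal T)$ and has positive distance from them. Then
$$M^kP^\perp=\frac1{2\pi\mathrm i}\oint(1-\eta z)^k(z-H)^{-1}\,dz.$$
On the circle, $|1-\eta z|\le e^{-\lambda_0\eta/4}$ for small $\eta$, and the derivatives of $(z-H\circ\Phi)^{-1}$ are bounded. This proves the first claim. The second follows because $2\kappa(H)$ is a convex combination of the matrices $M^k=P+M^kP^\perp$. ∎

### 5.2 Staying close to the manifold

Put $y_t=\Phi(x_t)$ and $\nu=\sqrt\eta\,L^{3/2}$. If $x_t\in\mathcal T$, then (4) and Taylor's formula give
$$y_{t+1}-y_t=-\eta g_{i_t}(x_t)+\tfrac{\eta^2}2\,\partial^2\Phi(x_t)\big[\nabla f_{i_t}(x_t),\nabla f_{i_t}(x_t)\big]+O(\eta^3). \tag{11}$$
We fix a block length $N$ and write $\rho=\eta\sqrt N$. We assume that
$$\rho\ge\eta^{1/4}\qquad\text{and}\qquad\rho L^5\text{ is below a sufficiently small constant.} \tag{12}$$

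Let $Y_0=\Phi(x_0)\in K_0$. Choose $T_0$ with $e^{-\lambda_0T_0/2}\le\frac12$ and $|\phi_u(x_0)-Y_0|\le r_1/2$ for all $u\ge T_0$. Put
$$m=\lceil T_0/\eta\rceil,\qquad t_0=(\lceil L\rceil+1)m,\qquad t_*=\lfloor T/\eta^2\rfloor\wedge\min\{t\ge m:y_t\notin K\}.$$
For small $\eta$ we have $t_0\le L^2/\eta\le N$.

**Lemma 11.** *If $r_1$ was chosen small enough, then $t_*>t_0$ and $|y_{t_0}-Y_0|\lesssim L\nu$. For $t_0\le t\le t_*$, we have $x_t\in\mathcal T$ and $|x_t-y_t|\lesssim\nu$. On every subinterval of $[t_0,t_*]$ of length at most $N$,*
$$[x]\lesssim\eta L^{3/2}.$$

*Proof.* We first show that gradient flow contracts towards $\Gamma$. Suppose that $y=\Phi(x)\in K$ and that $z=x-y$ satisfies $|z|\le r_1$. From $\Phi(y+z)=y$ we get $Pz=O(|z|^2)$. Hence $\langle z,\nabla\mathcal R(x)\rangle\ge\frac{\lambda_0}2|z|^2$ if $r_1$ is small. Since $\Phi$ is constant along the flow,
$$|\phi_u(x)-y|\le e^{-\lambda_0u/2}|x-y|. \tag{13}$$

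Next consider $m$ steps from a time $s$, where either $s=0$, or $y_s\in K$ and $|x_s-y_s|\le r_1$. Until the iterates leave $\mathcal B$, each step has length $O(\eta)$, so $[x]\lesssim\sqrt\eta$ on this window. By (8) and (10),
$$\eta\Big|\sum_{r=s}^{t-1}\xi_{i_r}(x_r)\Big|\lesssim\eta\sqrt{Lm}+\eta^{3/2}L^{3/2}m\lesssim\nu.$$
The discrete Grönwall inequality gives $|x_t-\phi_{\eta(t-s)}(x_s)|\lesssim\nu$. In particular, the iterates do not leave $\mathcal B$ during the window.

For $s=0$ we obtain $|y_m-Y_0|\lesssim\nu$ and $|x_m-y_m|\le r_1$. For the subsequent windows, (13) gives $x_t\in\mathcal T$ and
$$|y_t-y_s|\lesssim\nu,\qquad |x_t-y_t|\le e^{-\lambda_0\eta(t-s)/2}|x_s-y_s|+O(\nu).$$
Thus each window halves the distance up to $O(\nu)$. Since $2^{-L}\le\sqrt\eta$, induction over the windows proves all claims except the last.

Finally, let $Z=[x]$ on an interval as in the statement, and let $u<t$ belong to it. By (8) and (10), for $a\in\{\xi,g\}$,
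$$\eta\Big|\sum_{r=u}^{t-1}a_{i_r}(x_r)\Big|\lesssim\big(\eta\sqrt L+\rho L^{3/2}Z\big)\sqrt{t-u}.$$
If $t-u\le1/\eta$, we use (1) together with
$$\eta\sum_{r=u}^{t-1}|\nabla\mathcal R(x_r)|\lesssim\eta(t-u)\nu\le\eta L^{3/2}\sqrt{t-u}.$$
Otherwise we use $|x_t-x_u|\le|y_t-y_u|+O(\nu)$ and (11). In that case $\nu\le\eta L^{3/2}\sqrt{t-u}$, and the terms of order $\eta^2$ in (11) sum to $O(\rho\eta\sqrt{t-u})$. Together the two cases give $Z\lesssim\eta L^{3/2}+\rho L^{3/2}Z$. By (12), the last term can be absorbed on the left. ∎

### 5.3 Expansion over a block

Define the random field
$$Q_s=\frac1N\sum_{s\le r<t<s+N}\partial g_{i_t}\,M^{t-1-r}\,\xi_{i_r}\qquad\text{on }\Gamma.$$

**Proposition 12.** *If $t_0\le s$ and $s+N\le t_*$, then*
$$y_{s+N}=y_s-\eta\sum_{t=s}^{s+N-1}g_{i_t}(y_s)+\rho^2\Big(\tfrac12\partial^2\Phi[\Sigma]+Q_s\Big)(y_s)+O(\rho^3L^5).$$

*Proof.* Let $y=y_s\in K$ and $\delta_t=x_t-y$, and evaluate $H$, $M$ and $P$ at $y$. All seminorms refer to $[s,s+N]$. By Lemma 11 and (12),
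$$|\delta_s|\lesssim\nu\le\rho^2L^{3/2},\qquad|\delta_t|\lesssim\rho L^{3/2},\qquad[\delta]\lesssim\eta L^{3/2}. \tag{14}$$

*Step 1: linearizing the trajectory.* Define $e_t$ by
$$\delta_t=M^{t-s}\delta_s+\zeta_t+e_t,\qquad \zeta_t=-\eta\sum_{r=s}^{t-1}M^{t-1-r}\xi_{i_r}(y).$$
Then $e_s=0$, and we claim that
$$[e]\lesssim\rho\eta L^3. \tag{15}$$

For $a\in\{\xi,g\}$, let $W^a_t=\eta\sum_{r=s}^{t-1}(a_{i_r}(x_r)-a_{i_r}(y))$. To bound $W^a_t-W^a_u$, add and subtract $a_{i_r}(x_u)$, and use (10) and (8) for $\partial a_i$. This gives
$$|W^a_t-W^a_u|\lesssim\eta^2L^3(t-u)+\eta\sqrt{L(t-u)}\,|\delta_u|,$$
so $[W^a]\lesssim\rho\eta L^3$.

Also let $\psi(x)=\Phi(x)-y-P(x-y)$ and $q(x)=\nabla\mathcal R(x)-H(x-y)$. Both maps vanish at $y$ together with their first derivatives. By (14), $[\psi(x_\cdot)]$ and $[q(x_\cdot)]$ are $O(\rho\eta L^3)$.

We treat the tangential part of $e$ through $\Phi$. Since $PM=P$ and $P\xi_i(y)=g_i(y)$,
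$$Pe_t=\Big(y_t-y+\eta\sum_{r=s}^{t-1}g_{i_r}(y)\Big)-\psi(x_t)+\psi(x_s).$$
By (11), the term in parentheses is $-W^g_t$ plus a sequence with steps of size $O(\eta^2)$. That sequence has seminorm $O(\rho\eta)$. Hence $Pe$ satisfies (15).

For the normal part we use the recursion
$$e_{t+1}=Me_t-(W^\xi_{t+1}-W^\xi_t)-\eta q(x_t).$$
Put $\tilde q_t=q(x_t)-q(x_s)$, and extend $W^\xi$ and $\tilde q$ by zero to $t<s$. This does not increase their seminorms. Solving the recursion and summing by parts, we obtain
$$-P^\perp e_t=\sum_{k\ge0}\eta M^kP^\perp\Big(H\big(W^\xi_t-W^\xi_{t-1-k}\big)+\tilde q_{t-1-k}\Big)+\sum_{k=0}^{t-s-1}\eta M^kP^\perp q(x_s).$$
Since $\sum_k\eta\|M^kP^\perp\|\le1/\lambda_0$, the first sum has seminorm $O(\rho\eta L^3)$. The increment of the second sum over $[u,t]$ is
$$\lesssim\min\{1,\eta(t-u)\}\,\nu^2\le\eta^{3/2}L^3\sqrt{t-u}.$$
This proves (15).

*Step 2: summing (11).* The cubic terms contribute $O(\eta\rho^2)$. Replacing $x_t$ by $y$ in the quadratic terms costs $O(\rho^3L^{3/2})$. By (8), they then sum to $\frac{\rho^2}2\partial^2\Phi[\Sigma](y)+O(\eta\rho\sqrt L)$.

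In the linear terms, write
$$g_i(x)=g_i(y)+\partial g_i(y)(x-y)+h_i(x).$$
On a ball around $y$ of radius $O(\rho L^{3/2})$, estimate (8) for $\partial^2g_i$ shows that the maps $h_{i_t}$ satisfy the hypothesis of Lemma 9 with $A\lesssim\rho L^2$. It also gives $|\sum_th_{i_t}(x_s)|\lesssim\sqrt{LN}\,\nu^2$. Therefore
$$\eta\Big|\sum_th_{i_t}(x_t)\Big|\lesssim\rho\sqrt L\,\nu^2+\eta\cdot\rho L^2\cdot\eta L^{3/2}\cdot NL\lesssim\rho^3L^{9/2}.$$

It remains to evaluate $-\eta\sum_t\partial g_{i_t}(y)\delta_t$, which we do for the three parts of $\delta_t$.

- The part $\zeta_t$ gives exactly $\rho^2Q_s(y)$.
- The part $e_t$ gives $O(\eta\sqrt L\,[e]\,NL)=O(\rho^3L^{9/2})$, by Lemma 9 for the linear maps $\partial g_{i_t}(y)$ and by (15).
- For the part $M^{t-s}\delta_s$, expand $\delta_s$ in eigenvectors of $M$. The resulting weights are monotone in $t$ and lie in $[0,1]$. Summation by parts and (8) give $O(\eta\sqrt{LN}\,|\delta_s|)=O(\rho^3L^2)$.

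Adding these contributions proves the proposition. ∎

## 6 Proof of the main theorems

We first reduce Theorems 3 and 4 to estimates on $Q_s$.

**Lemma 13.** *Suppose that $\rho\ge\eta^{1/4}$, and that either $n$ divides $N$ or the noise is normal. Let $B$ be a deterministic tangent field whose supremum and Lipschitz constant on $K$ are $O(1)$. If the solution of $\dot Y=B(Y)$, $Y_0=\Phi(x_0)$, stays in $K_0$ on $[0,T]$, then*
$$\operatorname{Err}(Y)\lesssim\rho L^5+\sup_j\mathbb E\Delta_j,\qquad \Delta_j=\sup_K\big|\tfrac12\partial^2\Phi[\Sigma]+Q_{jN}-B\big|.$$

*Proof.* We may assume (12), since otherwise the claim is trivial. Work on $\mathcal E$, and put
$$D_j=|y_{jN}-Y_{j\rho^2}|,\qquad \Xi=\rho L^5+\rho^2\sum_{1\le j\le T/\rho^2}\Delta_j.$$
By Lemma 11, $y_t$ moves by $O(\rho L^{3/2})$ during any $N$ steps within $[t_0,t_*]$, and it remains on $\Gamma$. Hence $t_*>N$ and $D_1\lesssim\rho L^5$. For the same reason, if $jN\le t_*$ and $D_j\le r_0/2$, then $y_t$ cannot leave $K$ during the next block.

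For $s=jN$, the sum $\sum_tg_{i_t}(y_s)$ in Proposition 12 vanishes, because either the block consists of complete epochs or $g_i=0$ on $\Gamma$. Moreover,
$$Y_{(j+1)\rho^2}=Y_{j\rho^2}+\rho^2B(Y_{j\rho^2})+O(\rho^4).$$
As long as $D_1,\dots,D_j\le r_0/2$ and $(j+1)\rho^2\le T$, we therefore have
$$D_{j+1}\le(1+O(\rho^2))D_j+\rho^2\Delta_j+O(\rho^3L^5),$$
and Grönwall's inequality gives $D_{j+1}\lesssim\Xi$.

If $\Xi$ is below a small constant, this induction continues up to the horizon. Lemma 11 then gives $|x_t-Y_{\eta^2t}|\lesssim\Xi$ for all $t_0\le t\le T/\eta^2$. Otherwise $1\lesssim\Xi$. In total, $\operatorname{Err}(Y)\lesssim\mathbb P(\mathcal E^c)+\mathbb E\Xi$. ∎

Split $Q_s=Q_s^\parallel+Q_s^\perp$ according to $M^k=P+M^kP^\perp$. By the product rule, each coordinate of $N\partial^\alpha(Q_s^\perp\circ\Phi)(x)$ is a sum of boundedly many quadratic sums as in Lemma 8. Their functions $a,a'$ are bounded and centered. By Lemma 10, their weights are $O(e^{-\lambda_0\eta(t-r)/4})$, so the squared weights sum to $O(N/\eta)$. Under random reshuffling, Lemma 8 and (9) thus give
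$$\mathbb E\sup_K|Q_s^\perp-\mathbb EQ_s^\perp|^2\lesssim\frac1{\eta N}. \tag{16}$$

*Proof of Theorem 3.* Let $\varepsilon=\eta+\eta^2n$. We may assume $\varepsilon\le1$. Let $N$ be the least multiple of $n$ with $\eta^2N\ge\sqrt\varepsilon$, so that $\sqrt\varepsilon\le\rho^2\le2\sqrt\varepsilon$. Take $s=jN$. An epoch contains $n-k$ pairs $r<t$ with $t-r=k$, so Lemma 8 gives
$$\mathbb EQ_s=-\mathcal G[\kappa(H)].$$
In $Q_s^\parallel$ the pairs from different epochs cancel, because $\sum_i\xi_i=0$. At most $Nn$ pairs remain. Lemma 8, (9) and (16) give
$$\mathbb E\sup_K|Q_s-\mathbb EQ_s|^2\lesssim\frac{n+1/\eta}N=\frac\varepsilon{\rho^2}\le\rho^2.$$
Lemmas 10 and 13 with $B=b_{\eta,n}$ prove the first claim.

Now let the noise be normal and let $n$ be arbitrary. Take $N=\lceil\eta^{-3/2}\rceil$, so that $\rho\asymp\eta^{1/4}$. In this case $Q_s=Q_s^\perp$ and $|\mathcal G[\kappa(H)]|\lesssim1/(\eta n)$ on $K$.

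A block consists of $k$ complete epochs, where $|N-kn|\le2n$, and at most two incomplete ones. By Lemmas 8 and 10, each incomplete epoch contributes $O(1/\eta)$ to $N\,\mathbb EQ_s$. Hence
$$\mathbb EQ_s=-\frac{kn}N\,\mathcal G[\kappa(H)]+O\Big(\frac1{\eta N}\Big)=-\mathcal G[\kappa(H)]+O(\sqrt\eta).$$
With (16) we obtain $\mathbb E\Delta_j\lesssim\eta^{1/4}$, and Lemma 13 proves the second claim. ∎

*Proof of Theorem 4.* We may assume $\eta n\ge1$. Take $N=\lceil\eta^{-3/2}\rceil$ and $B=\frac12\partial^2\Phi[\Sigma]$. We must bound $\mathbb E\sup_K|Q_s|$.

The epoch boundaries cut the block into intervals $I_1,\dots,I_h$ with $h\le2+N/n$. Let $s_k$ be the first element of $I_k$. Since the noise is normal, $NQ_s=\sum_k(Z_k+A_kA_k')$, where
$$Z_k=\sum_{\substack{r<t\\r,t\in I_k}}\partial g_{i_t}M^{t-1-r}P^\perp\xi_{i_r},$$
$$A_k=\sum_{t\in I_k}\partial g_{i_t}M^{t-s_k}P^\perp,\qquad A_k'=\sum_{s\le r<s_k}M^{s_k-1-r}P^\perp\xi_{i_r}.$$

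Each of $Z_k$ and $A_k$ depends on a single uniform permutation, so Lemma 8 applies to it. With Lemma 10 and (9), it yields
$$\mathbb E\sup_K|Z_k|\lesssim\sqrt{\frac{|I_k|}\eta}+\frac{|I_k|}{\eta n},\qquad \mathbb E\sup_K|A_k|^2\lesssim\frac1\eta.$$
The two terms in the first bound come from the variance and the mean.

In the same way, the supremum over $K$ of the contribution of the $j$-th preceding epoch to $A_k'$ has root mean square $O(\eta^{-1/2}e^{-\lambda_0\eta n(j-1)/4})$. Since $\eta n\ge1$, Minkowski's inequality gives $\mathbb E\sup_K|A_k'|^2\lesssim1/\eta$, whatever the dependence between epochs. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_K|Q_s|\lesssim\sqrt{\frac h{\eta N}}+\frac1{\eta n}+\frac h{\eta N}\lesssim\eta^{1/4}+(\eta n)^{-1/2}.$$
Lemma 13 completes the proof. ∎

*Proof of Theorem 5.* Let $w_j=\partial\Phi\,\nabla F_j$. By (4), $w_j$ vanishes on $\Gamma$, and near $y$,
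$$g_i=\sum_j\partial_j\ell_i(F)\,w_j,\qquad \sum_j\partial_j\bar\ell(F)\,w_j=0. \tag{17}$$
Put $E_{jk}=\partial w_j(y)\nabla F_k(y)$. Differentiate the second identity twice at $y$, in the directions $\nabla F_j(y)$ and $\nabla F_k(y)$. Both factors of each summand vanish at $y$, and $\nabla^2\bar\ell(0)=I$. We obtain
$$\lambda_jE_{jk}+\lambda_kE_{kj}=0.$$
The symmetry of $\partial^2\Phi$ gives $E_{jk}-E_{kj}=V_{jk}$. Therefore
$$E_{jk}=\frac{\lambda_k}{\lambda_j+\lambda_k}V_{jk}.$$

At $y$ we have $\xi_i=\sum_k\partial_k\ell_i(0)\nabla F_k$ and $H\nabla F_k=\lambda_k\nabla F_k$. The first identity in (17) gives $\partial g_i=\sum_j\partial_j\ell_i(0)\,\partial w_j$. Hence, for every polynomial $\varphi$,
$$\mathcal G[\varphi(H)]=\sum_{j,k}S_{jk}\,\varphi(\lambda_k)E_{jk}=\sum_{j<k}S_{jk}\,\frac{\lambda_k\varphi(\lambda_k)-\lambda_j\varphi(\lambda_j)}{\lambda_j+\lambda_k}\,V_{jk}. \tag{18}$$
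Taking $\varphi=\frac12-\kappa$ and using (6) proves (7).

Since $J$ is surjective, $H$ commutes with $\Sigma$ if and only if $JJ^\top$ commutes with $S$. In that case $S_{jk}=0$ whenever $\lambda_j\ne\lambda_k$, so (18) vanishes. ∎

*Proof of Corollary 6.* In the original output coordinates, the matrices $\nabla^2\bar\ell(z^*)$ and $\frac1n\sum_i\nabla\ell_i(z^*)\nabla\ell_i(z^*)^\top$ are block diagonal, with one block for each distinct input. Let an input have empirical frequency $\mu$. In case (a) its two blocks are $\mu$ and $\mu\sigma^2$. In case (b) both equal $\mu(\operatorname{diag}(q)-qq^\top)$, where $q$ lists its empirical class probabilities with the last one omitted. This matrix is positive definite because every class occurs.

Thus $\Sigma=\sigma^2H$ on $\Gamma$, and (18) vanishes for every $\varphi$. By (5) and (6),
$$\tfrac12\partial^2\Phi[\Sigma]=b_{\eta,n}=-\tfrac{\sigma^2}4\nabla_\Gamma\operatorname{tr}H.\qquad∎$$
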